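\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,bm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{example}{Example}[section]
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spt}{supp}

\title{Total variation myopic deconvolution recovers the defocus weights of a circular pupil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive optics retinal imaging, the point spread function (PSF) is modeled as an unknown convex combination of known PSFs at different depths. Chen, Herring, Nagy, Xi and Yu estimate the image and the weights jointly, by least squares with total variation (TV) regularization. Joint estimators of this kind are generally expected to be degenerate, returning the sharpest available PSF whatever the data. We prove that for the diffraction PSFs of a circular pupil the unmodified TV model is consistent. For every image of bounded variation with a jump, its global minimizers converge to the true weights as the number of resolution cells grows and the noise decreases. For piecewise constant images with smooth edges, the error has the optimal worst-case order, up to a term that decays faster than every power of the resolution. Knowing the image would not improve this order. The results extend to generic known aberrations of any size, and consistency extends to the discrete model. The shape of the pupil is essential: for a square pupil, the in-focus PSF is a global minimizer for all data. We also give a divisibility criterion that explains the difference for arbitrary PSFs.
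\end{abstract}

\section{Introduction}
Restoring a blurred image requires knowledge of the blur, and in adaptive optics (AO) flood imaging of the retina part of this knowledge is missing. Light returns from several depths, and in the model of Blanco and Mugnier \cite{BM} the data are
\begin{equation}\label{data}
d=A(w^*)x^*+e,\qquad A(w)=\sum_{j=1}^p w_jA_j .
\end{equation}
Here $x^*\ge0$ is the true image, $e$ is noise, and $A_j$ is convolution with the point spread function (PSF) of the $j$th depth. The unknown weights $w^*$ lie in the simplex $\W=\{w\in\R^p: w_j\ge0,\ \sum_j w_j=1\}$, where $p\ge2$. Chen, Herring, Nagy, Xi and Yu \cite{CHNXY} estimate both unknowns from the total variation (TV) model
\begin{equation}\label{model}
\min_{x\ge0,\ w\in\W}\ \Phi(x,w)=\frac{\mu}{2}\|A(w)x-d\|_2^2+\TV(x),
\end{equation}
for which they develop the ADMM-LAP method. One of their measures of success is the distance from the computed weights to $w^*$. This raises a question about the model itself: \emph{do the minimizers of \eqref{model} have the right weights?}

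The literature suggests that they do not. Levin et al.\ \cite{Levin} and Benichoux et al.\ \cite{BVG} showed that joint estimation with sparse priors favors the no-blur solution, and Perrone and Favaro \cite{PF} proved this for TV and every true kernel. Nguyen, Pauwels and Weiss \cite{NPW} prove recovery by \emph{local} minimizers for a class of smooth priors, and they find that global minimization fails even with learned priors. For the family \eqref{data} with a quadratic prior, Blanco and Mugnier \cite{BM} showed that the joint estimator is degenerate, and they replaced it by a marginal estimator. Marginalization is still the usual remedy in AO imaging; see \cite{Yan} for a recent account. Favorable findings for joint estimation have been reported for nonconvex priors \cite{CL,WZ}. We know of no consistency theorem for the global minimizers of a TV model with kernels of unit mass and no kernel penalty.

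The no-blur argument moves the excess blur from the PSF into the image, which cannot increase TV. It works when every PSF in the family is the sharpest one convolved with a probability measure. In the retinal model the sharpest PSF is the Airy pattern, so this property needs to be checked. The ratio of a defocused transfer function to the in-focus one equals $1$ at frequency zero, and it returns to $1$ at the diffraction cutoff. A characteristic function that returns to $1$ is periodic \cite[Section XV.1]{Feller}, so the ratio would have to be symmetric about half the cutoff. For a square pupil it is symmetric. For a circular pupil its curvatures at the two ends are in the proportion $\frac14:\frac8{35}$. Hence an edge deconvolved with the wrong weights has to oscillate, and TV penalizes the oscillation.

Our contributions are the following.
\begin{itemize}
\item For arbitrary PSFs, we show that the line spread function of any limit of estimated weights is a convolution factor of the true one, in the direction of every edge. This criterion has a converse (Theorem \ref{thm:factor}).
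\item For a circular pupil, we prove that wrong weights increase TV at least linearly in $|w-w^*|$, up to a vanishing error, whenever $x^*$ has a jump. This gives consistency and an error bound (Theorem \ref{thm:main}). The defocus need not be small, and the transfer functions may have zeros.
\item We show that the bound has the optimal order in the noise, and we carry the recovery result over to the discrete model (Proposition \ref{prop:opt} and Theorem \ref{thm:disc}).
\end{itemize}

The proofs construct dual certificates, a technique that we take from regularization theory \cite{BO} and super-resolution \cite{CFG}. Edges have long been used in estimators designed specifically for the PSF; see, e.g., \cite{HQ}. The formula for the defocused transfer function is due to Hopkins \cite{Hopkins}. Luo \cite{Luo} recently used it for a related question, showing that defocus is an exact diffusion only for Gaussian pupils.

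Section 2 describes the optical model and the class of images. Section 3 contains the recovery theorems and their proofs. Section 4 gives three examples in which recovery fails, and Section 5 concludes.

\section{Retinal imaging problem}
\subsection{Diffraction model}
Images are functions on $\T^2=\R^2/\mathbb Z^2$, which corresponds to periodic boundary conditions. The PSFs $h_1,\dots,h_p$ are probability densities on $\R^2$. For $w\in\R^p$ we put $h_w=\sum_jw_jh_j$ and $H_w=\hat h_w$, where $\hat g(\xi)=\int g(s)e^{-2\pi i\xi\cdot s}ds$. A positive integer $N$ counts the resolution cells across the field of view. For real $g\in L^1(\R^2)$, define
\[
(T_N[g]u)(y)=\int_{\R^2}g(s)\,u(y+s/N)\,ds,\qquad A(w)=T_N[h_w]^\top .
\]
Thus $A(w)$ multiplies the $k$th Fourier coefficient by $H_w(k/N)$. The operator $T_N[g]$ commutes with derivatives and has norm at most $\|g\|_1$ on $L^2$ and on $L^\infty$. Also $T_N[g*g']=T_N[g]T_N[g']$.

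The \emph{circular pupil PSFs} are
\begin{equation}\label{psf}
h_j(s)=\frac1{|P|}\left|\int_Pe^{i\varphi(u)+iz_j|u|^2}e^{2\pi i s\cdot u}\,du\right|^2,\qquad P=\{|u|\le\tfrac12\}.
\end{equation}
Here $z_j\in\R$ is the defocus of the $j$th depth, and $\varphi\in C^1(P)$ is a known real aberration. The transfer function is the autocorrelation of the pupil function, so $H_w(\xi)=0$ for $|\xi|\ge1$.

Fix a unit vector $\nu$. For $0\le t<1$, let $\E_t$ denote the average over $u$ in the lens $L_t=(P+t\nu/2)\cap(P-t\nu/2)$, and put
\[
\sigma=\frac{2\nu\cdot u}{1-t}\in[-1,1],\qquad \Theta_t(u)=\varphi(u+t\nu/2)-\varphi(u-t\nu/2).
\]
Then
\begin{equation}\label{otf}
H_w(t\nu)=\frac{|L_t|}{|P|}\,Q_w(t),\qquad Q_w(t)=\E_t\Big[e^{i\Theta_t}\sum_jw_je^{iz_jt(1-t)\sigma}\Big].
\end{equation}
Computing the chords of $L_t$ perpendicular to $\nu$ shows that $\sigma$ has density proportional to $\sqrt{(1-|\sigma|)(1+t+(1-t)|\sigma|)}$. For even $l\ge2$, its $l$th moment therefore tends to
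\[
\alpha_l=\frac{\int_0^1\sigma^l\sqrt{1-\sigma^2}\,d\sigma}{\int_0^1\sqrt{1-\sigma^2}\,d\sigma}\quad(t\to0),\qquad
\beta_l=\frac{\int_0^1\sigma^l\sqrt{1-\sigma}\,d\sigma}{\int_0^1\sqrt{1-\sigma}\,d\sigma}\quad(t\to1).
\]
Both $\sigma^l$ and $\sqrt{1+\sigma}$ increase strictly on $[0,1]$, so they have positive covariance under the weight $\sqrt{1-\sigma}$. This means that
\begin{equation}\label{gap}
\alpha_l>\beta_l\qquad(l=2,4,\dots).
\end{equation}
For instance, $\alpha_2=1/4$ and $\beta_2=8/35$.

\subsection{TV model and images with edges}
Throughout, $x^*\in BV(\T^2)$ is nonnegative, $e\in L^2(\T^2)$, and $\TV(x)=|Dx|(\T^2)$ is the isotropic total variation. We write $Dx^*=\bm\nu^*|Dx^*|$ with $|\bm\nu^*|=1$. Since $A(w)$ preserves the mean, the direct method shows that \eqref{model} has a global minimizer.

We call a feasible pair $(x,w)$ \emph{competitive} if $\Phi(x,w)\le\Phi(x^*,w^*)$. Global minimizers are competitive. Put $r=A(w)x-A(w^*)x^*$. Since $\|r-e\|_2^2\ge\frac12\|r\|_2^2-\|e\|_2^2$, every competitive pair satisfies
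\begin{equation}\label{basic}
\frac\mu4\|r\|_2^2+\TV(x)\le\TV(x^*)+\mu\|e\|_2^2 .
\end{equation}
Consistency refers to the limit in which $\mu$ and $e$ depend on $N$ and
\begin{equation}\label{regime}
N\to\infty,\qquad \mu/N\to\infty,\qquad \mu\|e\|_2^2\to0 .
\end{equation}
Such a choice of $\mu$ exists exactly when $\|e\|_2=o(N^{-1/2})$.

In \cite{CHNXY} the constraint $\sum_jw_j=1$ is implemented by a penalty $\frac{\xi_0}2(\sum_jw_j-1)^2$. Our results cover this variant. Indeed, if $\xi_0>8\Phi(x^*,w^*)$ and $(x,w)$ minimizes the penalized objective, then $\lambda=\sum_jw_j\in[\frac12,\frac32]$, and $(\lambda x,w/\lambda)$ solves \eqref{model} with $\lambda\mu$ in place of $\mu$.

A unit vector $\nu$ is an \emph{edge normal} of $x^*$ if there are $\varrho\in C^1(\T^2)$ and $y_0\in\T^2$ such that
\begin{equation}\label{edge}
\varrho(y_0)=0,\quad\nabla\varrho(y_0)=\nu,\quad |Dx^*|(U\cap\{\varrho=0\})>0\ \text{ for every open }U\ni y_0 .
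\end{equation}
The jump part of $Dx^*$ is concentrated on countably many $C^1$ curves \cite[Theorem 3.78]{AFP}. Hence every image with a nonzero jump part has an edge normal.

We call $x^*$ a \emph{cartoon} if it is locally constant outside a nonempty finite union $\Gamma$ of disjoint smooth simple closed curves, and jumps across each of them. Its edge normals are the normals of $\Gamma$, and $\varrho$ can be taken smooth and equal to a signed distance near $\Gamma$.

For the PSFs \eqref{psf} we assume one of the following.
\begin{itemize}
\item[(H1)] $\varphi=0$, $0\le z_1<\dots<z_p$, and $x^*$ has an edge normal.
\item[(H2)] The $z_j$ are distinct, and $x^*$ has edge normals $\nu_1,\nu_2$ with $B_l(\nu_1)\ne B_l(\nu_2)$ for all odd $l<p$, where
\[
B_l(\nu)=\E_0[\sigma^l\partial_\nu\varphi]-\tfrac12\beta_{l+1}\big(\partial_\nu\varphi(\nu/2)-\partial_\nu\varphi(-\nu/2)\big).
\]
\end{itemize}
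The sign restriction in (H1) loses nothing, because $z$ and $-z$ give the same PSF when $\varphi=0$. Condition (H2) is generic. Indeed, $B_l(\nu)$ is linear in $\varphi$, and it equals $(\alpha_{l+1}-\beta_{l+1})\nu^\top S\nu$ for $\varphi(u)=u^\top Su$. So if $x^*$ has two nonparallel edge normals, (H2) excludes at most $\lfloor p/2\rfloor$ closed hyperplanes of aberrations in $C^1(P)$.

\section{Recovery of the weights}
We first treat arbitrary PSFs, then prove the quantitative result for the circular pupil, and finally discuss optimality and discretization. The first two steps use the following identity, obtained by integrating by parts. For every $C^1$ vector field $\bm q$ on $\T^2$,
\begin{equation}\label{dual}
\int T_N[h_w]\bm q\cdot Dx=\int T_N[h_{w^*}]\bm q\cdot Dx^*-\int r\,\dv\bm q .
\end{equation}

\subsection{A criterion for arbitrary PSFs}
The \emph{line spread function} $\ell^\nu_w$ is the image of the measure $h_w\,ds$ under $s\mapsto\nu\cdot s$. We say that $\ell_w^\nu$ \emph{divides} $\ell_{w^*}^\nu$ if $\ell^\nu_{w^*}=\ell^\nu_w*m$ for a probability measure $m$ on $\R$.

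\begin{theorem}\label{thm:factor}
Let $h_1,\dots,h_p$ be any probability densities, and let $w,w^*\in\W$.

1. Suppose that, in the limit \eqref{regime}, a sequence of competitive pairs $(x_N,w_N)$ has $w_N\to w$. Then $\ell_w^\nu$ divides $\ell_{w^*}^\nu$ for every edge normal $\nu$ of $x^*$.

2. Suppose that $\ell_w^\nu$ divides $\ell_{w^*}^\nu$ and that $x^*(y)$ depends only on $\nu\cdot y$. Then for all $N$, $\mu$ and $e$ there is a competitive pair with weights $w$.
\end{theorem}

The proof uses test fields that vary across an edge at the scale of the blur.

\begin{lemma}\label{lem:freeze}
Let $\varrho\in C^1(\T^2)$, let $\bm a$ be a $C^1$ vector field, and let $g\in L^1(\R^2)$. Let $f$ be a Schwartz function on $\R$ plus a constant $f(\infty)$.

1. Uniformly in $y$, as $N\to\infty$,
\[
T_N[g]\big(f(N\varrho)\bm a\big)(y)=\bm a(y)\int g(s)f\big(N\varrho(y)+\nabla\varrho(y)\cdot s\big)\,ds+o(1).
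\]
The left side is uniformly bounded, and it tends to $\bm a(y)f(\infty)\int g$ wherever $\varrho(y)\ne0$.

2. If $\bm a$ is supported in a disc on which $\nu\cdot\nabla\varrho\ge\frac12$, then
\[
\|\dv(f(N\varrho)\bm a)\|_2\le C\sqrt N\,\|\bm a\|_\infty+\|f\|_\infty\|\dv\bm a\|_2,
\]
where $C$ depends only on $f$ and $\varrho$.
\end{lemma}

\begin{proof}
For fixed $s$, both $N\varrho(y+s/N)-N\varrho(y)-\nabla\varrho(y)\cdot s$ and $\bm a(y+s/N)-\bm a(y)$ tend to zero uniformly in $y$. Since $f$ is bounded and Lipschitz, part 1 follows by dominated convergence. For part 2, a change of variables shows that the integral of $|f'(N\varrho)|^2$ along any chord of the disc parallel to $\nu$ is at most $2\|f'\|_2^2/N$. The product rule completes the proof.
\end{proof}

\smallskip\noindent\emph{Proof of Theorem \ref{thm:factor}.}
For part 2, take $x(y)=\int x^*(y-t\nu/N)\,dm(t)$. Then $x\ge0$, $\TV(x)\le\TV(x^*)$ and $A(w)x=A(w^*)x^*$.

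For part 1, suppose that $\ell_w^\nu$ does not divide $\ell_{w^*}^\nu$. The set
\[
\mathcal K=\{\ell_w^\nu*m:\ m\ge0,\ m(\R)\le1\}
\]
is convex and weak$^*$ compact in $C_0(\R)^*$, and it does not contain the probability measure $\ell_{w^*}^\nu$. By the Hahn--Banach theorem and density, there are $\psi\in C_c^\infty(\R)$ and $\lambda\in\R$ with $\sup_{\mathcal K}\langle\psi,\cdot\rangle<\lambda<\langle\psi,\ell^\nu_{w^*}\rangle$. Let $f$ be a positive multiple of $\psi-\lambda$ with $|f|\le1$. Taking $m=\delta_b$ gives
\[
\sup_{b\in\R}\int h_w(s)f(b+\nu\cdot s)\,ds<0<\int h_{w^*}(s)f(\nu\cdot s)\,ds .
\]
Let $\varrho$ and $y_0$ be as in \eqref{edge}. Since $f$ is bounded and Lipschitz, both inequalities remain true with $\nabla\varrho(y)$ in place of $\nu$, for $y$ in a small open disc $U$ around $y_0$. We also arrange that $\nu\cdot\nabla\varrho\ge\frac12$ on $U$.

Take $\chi\in C^1_c(U)$ with $0\le\chi\le1$ and a smooth field $\bm a$ with $|\bm a|\le1$. Put $\bm q_N=(1+\chi f(N\varrho))\bm a$. Lemma \ref{lem:freeze} and $w_N\to w$ give
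\[
\|T_N[h_{w_N}]\bm q_N\|_\infty\le1+o(1),\qquad\|\dv\bm q_N\|_2=O(\sqrt N).
\]
The lemma also shows that $T_N[h_{w^*}]\bm q_N\to(1+\chi I)\bm a$ pointwise and boundedly. Here $I(y)=\int h_{w^*}(s)f(\nabla\varrho(y)\cdot s)\,ds>0$ on $U\cap\{\varrho=0\}$, and $I=f(\infty)$ elsewhere.

By \eqref{basic} and \eqref{regime}, $\limsup\TV(x_N)\le\TV(x^*)$ and $\sqrt N\|r\|_2\to0$. Passing to the limit in \eqref{dual}, we get
\[
\TV(x^*)\ge\int(1+\chi I)\,\bm a\cdot Dx^* .
\]
Letting $\bm a\to\bm\nu^*$ in $L^1(|Dx^*|)$ gives $\int\chi I\,d|Dx^*|\le0$. Now replace $\chi$ by $\chi e^{-j\varrho^2}$ and let $j\to\infty$. This yields $\int_{\{\varrho=0\}}\chi I\,d|Dx^*|\le0$, which contradicts \eqref{edge} when $\chi(y_0)=1$. \hfill$\square$

\subsection{Recovery for the circular pupil}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let the PSFs be given by \eqref{psf}, and assume {\rm(H1)} or {\rm(H2)}. There are constants $c,C>0$ and a sequence $\epsilon_N\to0$, depending only on $x^*$ and the PSFs, such that
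\begin{equation}\label{growth}
\TV(x)\ \ge\ \TV(x^*)+c\,|w-w^*|-C\sqrt N\,\|A(w)x-A(w^*)x^*\|_2-\epsilon_N
\end{equation}
for all $N$, all $w,w^*\in\W$ and all $x\in BV(\T^2)$. If $x^*$ is a cartoon, then $\epsilon_N=O(N^{-q})$ for every $q$.

Consequently, every competitive pair, and in particular every global minimizer of \eqref{model}, satisfies
\begin{equation}\label{rate}
c\,|w-w^*|\le C^2\frac N\mu+\mu\|e\|_2^2+\epsilon_N .
\end{equation}
In the limit \eqref{regime}, such pairs satisfy $w\to w^*$ and $x\to x^*$ in $L^1$.
\end{theorem}

Inequality \eqref{growth} does not use the constraint $x\ge0$, so it is unaffected by the strong background of retinal images.

We need three lemmas. Let $\V=\{v\in\R^p:\sum_jv_j=0,\ |v|=1\}$. For $w\in\W$, $v\in\V$ and a unit vector $\nu$, put
\[
G(t)=\frac{H_v(t\nu)}{H_w(t\nu)}
\]
wherever the denominator is nonzero. Note that $G(-t)=\overline{G(t)}$.

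\begin{lemma}\label{lem:asym}
Assume {\rm(H1)} or {\rm(H2)}, and let $(w,v)\in\W\times\V$. There are an edge normal $\nu$ and $\tau_0\in(0,\frac12)$ such that:

1. $G$ is defined and continuous on $[-\tau_0,\tau_0]\cup[1-\tau_0,1)$, with $G(0)=0$ and $G(t)\to0$ as $t\to1$.

2. $G(\tau)\ne\overline{G(1-\tau)}$ for all sufficiently small $\tau>0$.
\end{lemma}

\begin{proof}
By \eqref{otf}, $G=Q_v/Q_w$ for $t\ge0$. As $t\to0$, $\Theta_t\to0$ uniformly. As $t\to1$ the lens shrinks to the origin, so $\Theta_t$ tends uniformly to a constant $\Theta_1$. Thus $Q_w$ tends to $1$ and to $e^{i\Theta_1}$ at the two ends, while $Q_v\to0$. This proves part 1 for every $\nu$.

With $M_l=\sum_jv_jz_j^l$, we have
\begin{equation}\label{series}
Q_v(t)=\sum_{l\ge1}\frac{(it(1-t))^l}{l!}\,M_l\,\E_t[e^{i\Theta_t}\sigma^l].
\end{equation}
Under (H1) the odd terms vanish, and we let $l$ be the least even index with $M_l\ne0$. Under (H2) we let $l$ be the least index with $M_l\ne0$. Such an index exists because the Vandermonde matrix of the $z_j^2$, respectively of the $z_j$, is invertible. Under (H2) it satisfies $l<p$.

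If $l$ is even, then $i^l$ is real, and \eqref{series} gives
\[
G(\tau)-\overline{G(1-\tau)}=\frac{(i\tau)^l}{l!}\big(M_l(\alpha_l-\beta_l)+o(1)\big).
\]
By \eqref{gap}, any edge normal will do.

Suppose that $l$ is odd, so that (H2) holds. Since $\E_\tau\sigma^l=0$ and $\Theta_\tau=\tau\partial_\nu\varphi+o(\tau)$ uniformly,
\[
\E_\tau[e^{i\Theta_\tau}\sigma^l]=i\tau\,\E_0[\sigma^l\partial_\nu\varphi]+o(\tau).
\]
For $t=1-\tau$, the reflection $u\mapsto u'=u-\tau\sigma\nu$ preserves $L_t$ and reverses the sign of $\sigma$. Put $\Lambda=\partial_\nu\varphi(\nu/2)-\partial_\nu\varphi(-\nu/2)$. Then $\Theta_t(u)-\Theta_t(u')=\tau\sigma(\Lambda+o(1))$ uniformly, and hence
\[
\E_t[e^{i\Theta_t}\sigma^l]=\tfrac12\E_t\big[(e^{i\Theta_t(u)}-e^{i\Theta_t(u')})\sigma^l\big]=\tfrac12\,i\tau\,e^{i\Theta_1}\Lambda\beta_{l+1}+o(\tau).
\]
Keeping the terms $l$ and $l+1$ of \eqref{series}, and using that $i^{l+1}$ is real, we obtain
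\[
G(\tau)-\overline{G(1-\tau)}=\frac{(i\tau)^{l+1}}{(l+1)!}\Big((l+1)M_lB_l(\nu)+M_{l+1}(\alpha_{l+1}-\beta_{l+1})+o(1)\Big).
\]
By (H2), the leading coefficient is nonzero for at least one of $\nu_1$ and $\nu_2$.
\end{proof}

The next lemma turns this asymmetry into a nonnegative test function. It uses only frequencies near $0$ and near the cutoff, so zeros of $H_w$ in between play no role.

\begin{lemma}\label{lem:cert}
In the setting of Lemma \ref{lem:asym}, there is a Schwartz function $f$ with $0\le f\le1$ and $f(0)=0$, such that $\hat f$ has compact support, $H_w(t\nu)\ne0$ for $t\in\spt\hat f$, and
\[
\int\overline{\hat f(t)}\,G(t)\,dt>0 .
\]
\end{lemma}

\begin{proof}
Fix $\tau\in(0,\tau_0)$ with $G(\tau)\ne\overline{G(1-\tau)}$. Let $\psi$ be a Schwartz function with $0\le\psi\le1=\psi(0)$ and $\hat\psi$ compactly supported. For $\theta\in\mathbb C$ with $|\theta|\le1$, $\kappa\in(1-\tau_0+\tau,1)$ and $\varepsilon>0$, put
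\[
f(y)=\tfrac1{16}\big|1-\theta+\theta e^{-2\pi i\tau y}-e^{-2\pi i\kappa y}\big|^2\,\psi(\varepsilon y).
\]
Then $0\le f\le1$ and $f(0)=0$. The support of $\hat f$ lies within $O(\varepsilon)$ of the points $0$, $\pm\tau$, $\pm(\kappa-\tau)$ and $\pm\kappa$, near which $G$ is defined and continuous. As $\varepsilon\to0$,
\[
8\int\overline{\hat f}\,G\ \to\ \mathrm{Re}\big[\theta(1-\bar\theta)G(\tau)-\bar\theta\,G(\kappa-\tau)-(1-\bar\theta)G(\kappa)\big].
\]
As $\kappa\to1$, the right side tends to
\[
\mathrm{Re}\big[\theta\big(G(\tau)-\overline{G(1-\tau)}\big)\big]-|\theta|^2\,\mathrm{Re}\,G(\tau).
\]
This is positive for a small $\theta$ with a suitable argument. Choose such a $\theta$, then $\kappa$ close to $1$, and then $\varepsilon$ small.
\end{proof}

Finally, we show that $f$ remains almost band-limited when it is bent along an edge.

\begin{lemma}\label{lem:band}
Let $\varrho$ and $\bm a$ be of class $C^1$. Let $f$ and $\zeta$ be real Schwartz functions on $\R$ and $\R^2$, with $\hat\zeta=1$ in a neighborhood of $\{t\nabla\varrho(y):t\in\spt\hat f,\ y\in\spt\bm a\}$. Then
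\[
\big\|T_N[\zeta](f(N\varrho)\bm a)-f(N\varrho)\bm a\big\|_\infty\to0 .
\]
If $\varrho$ and $\bm a$ are smooth, this norm is $O(N^{-q})$ for every $q$.
\end{lemma}

\begin{proof}
Let $y\in\spt\bm a$, $b\in\R$ and $j\ge0$, and let $R$ be a polynomial. Expand $f^{(j)}$ in its Fourier integral. At the frequencies that occur, $\hat\zeta$ equals $1$ and all its derivatives vanish. Therefore
\begin{equation}\label{repro}
\int\zeta(s)R(s)f^{(j)}\big(b+\nabla\varrho(y)\cdot s\big)\,ds=R(0)f^{(j)}(b).
\end{equation}
The first claim follows from Lemma \ref{lem:freeze} and \eqref{repro} with $R=1$ and $j=0$.

In the smooth case, consider
\[
F(\varepsilon,s)=\bm a(y+\varepsilon s)\,f\Big(b+\int_0^1s\cdot\nabla\varrho(y+\lambda\varepsilon s)\,d\lambda\Big).
\]
For $b=N\varrho(y)$ we have $T_N[\zeta](f(N\varrho)\bm a)(y)=\int\zeta(s)F(1/N,s)\,ds$. We expand $F$ in $\varepsilon$ at $0$, holding $b$ fixed. The bound $|\partial_\varepsilon^qF|\le C_q(1+|s|)^{2q}$ is uniform in $y$, $b$ and $\varepsilon$, so the remainder of order $q$ contributes $O(N^{-q})$.

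If $y\notin\spt\bm a$, all Taylor coefficients vanish. Otherwise, each coefficient of positive order is a finite sum of terms $R(s)f^{(j)}(b+\nabla\varrho(y)\cdot s)$ with $R(0)=0$. By \eqref{repro} these terms contribute nothing, and the coefficient of order zero contributes $\bm a(y)f(b)$.
\end{proof}

We can now prove the theorem.

\smallskip\noindent\emph{Proof of Theorem \ref{thm:main}.}
Write $w^*=w-\delta v$ with $\delta=|w-w^*|\le\sqrt2$ and $v\in\V$. Since $\W\times\V$ is compact, it suffices to prove \eqref{growth} for $(w,v)$ in a neighborhood of an arbitrary point $(w_0,v_0)$. Let $\nu$ and $f$ be given by Lemmas \ref{lem:asym} and \ref{lem:cert} for this point. Let $\varrho$ and $y_0$ be as in \eqref{edge}, with $\varrho$ smooth and zero on $\Gamma$ if $x^*$ is a cartoon.

\emph{Step 1: local inversion of the blur.}
The set $K=\{t\nu:t\in\spt\hat f\}$ is compact and symmetric, and it contains $0$ because $\int f>0$. Choose a real even Schwartz function $\zeta$ such that $\hat\zeta=1$ near $K$ and $\hat\zeta$ has compact support in $\{H_{w_0}\ne0\}$.

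Wiener's lemma \cite[Chapter 1]{RS} states that if the Fourier transform of an $L^1$ function has no zero on a compact set, then its reciprocal agrees there with the Fourier transform of an $L^1$ function. So there is $\gamma\in L^1(\R^2)$ with $\hat\gamma H_{w_0}=1$ on $\spt\hat\zeta$. By symmetry we may replace $\gamma$ by its real part. For $w$ near $w_0$, put
\[
\gamma_w=\zeta*\gamma*\sum_{j\ge0}(\gamma*h_{w_0-w})^{*j},\qquad g=g_{w,v}=h_v*\gamma_w .
\]
Both depend continuously on $(w,v)$ in $L^1$, and
\begin{equation}\label{inv}
h_w*\gamma_w=\zeta,\qquad h_{w^*}*\gamma_w=\zeta-\delta g,\qquad\int g=0 .
\end{equation}

The quantity $I(y)=\int g(s)f(\nabla\varrho(y)\cdot s)\,ds$ is continuous in $(w,v,y)$. At $(w_0,v_0,y_0)$ it equals $\int\overline{\hat f}G>0$. Hence $I\ge I_0>0$ for $(w,v)$ in a compact neighborhood $\mathcal N$ of $(w_0,v_0)$ and $y$ in an open disc $U$ around $y_0$. Shrink $U$ so that $\nu\cdot\nabla\varrho\ge\frac12$ on $U$, and so that $\hat\zeta=1$ near $\{t\nabla\varrho(y):t\in\spt\hat f,\ y\in U\}$. Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1=\chi(y_0)$, and put
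\[
c=\frac{I_0}3\int_{\{\varrho=0\}}\chi\,d|Dx^*|>0 .
\]

\emph{Step 2: the certificate.}
Let $\eta>0$ be so small that $\eta\|g\|_1\le c$ on $\mathcal N$. Choose a smooth field $\bm a$ with $|\bm a|\le1$ and $\int|\bm a-\bm\nu^*|\,d|Dx^*|\le\eta$. Define
\[
\bm u_N=\big(1-\chi f(N\varrho)\big)\bm a,\qquad\bm q_N=T_N[\gamma_w]\bm u_N .
\]
Then $|\bm u_N|\le1$. By \eqref{dual} and \eqref{inv},
\begin{equation}\label{key}
\int T_N[\zeta]\bm u_N\cdot Dx=\int T_N[\zeta]\bm u_N\cdot Dx^*-\delta\int T_N[g]\bm u_N\cdot Dx^*-\int r\,\dv\bm q_N .
\end{equation}

\emph{Step 3: estimates.}
Below, ``large $N$'' may depend on $\bm a$, but not on $x$, $\delta$ or $(w,v)\in\mathcal N$. Put
\[
\epsilon_N'=\|T_N[\zeta]\bm u_N-\bm u_N\|_\infty,\qquad\epsilon_N''=\int\chi f(N\varrho)\,d|Dx^*| .
\]
Since $\bm a$ is smooth and $\hat\zeta=1$ near $0$, we have $\|T_N[\zeta]\bm a-\bm a\|_\infty=O(N^{-q})$ for every $q$. Together with Lemma \ref{lem:band}, applied to $\chi\bm a$, this gives $\epsilon_N'\to0$. Since $f(0)=f(\infty)=0$, dominated convergence gives $\epsilon_N''\to0$.

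The left side of \eqref{key} is at most $(1+\epsilon_N')\TV(x)$. The first term on the right is at least $(1-\epsilon_N')\TV(x^*)-\eta-\epsilon''_N$.

For the second term, Lemma \ref{lem:freeze} and $\int g=0$ give
\[
-\int T_N[g]\bm u_N\cdot Dx^*\ \to\ \int_{\{\varrho=0\}}\chi I\,\bm a\cdot\bm\nu^*\,d|Dx^*|\ \ge\ 3c-\eta\|g\|_1\ \ge\ 2c .
\]
The expressions on the left are linear functionals of $g\in L^1$ with norm at most $\TV(x^*)$. Their convergence is therefore uniform on the compact set $\{g_{w,v}:(w,v)\in\mathcal N\}$. So the second term on the right of \eqref{key} is at least $c\delta$ for large $N$.

For the last term, part 2 of Lemma \ref{lem:freeze} gives $\|\dv\bm q_N\|_2\le\|\gamma_w\|_1\|\dv\bm u_N\|_2\le C\sqrt N$ for large $N$, with $C$ independent of $\bm a$. Altogether, for large $N$,
\begin{equation}\label{almost}
(1+\epsilon_N')\TV(x)\ge(1-\epsilon_N')\TV(x^*)+c\delta-C\sqrt N\|r\|_2-\eta-\epsilon_N'' .
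\end{equation}

\emph{Step 4: conclusion.}
The constants $c$ and $C$ do not depend on $\eta$. Let $\epsilon_N$ be the least nonnegative number for which \eqref{growth} holds on $\mathcal N$ with these constants. It is at most $\TV(x^*)+\sqrt2c$. Inequality \eqref{growth} is trivial when $\TV(x)>\TV(x^*)+\sqrt2c$, so \eqref{almost} gives
\[
\epsilon_N\le\eta+\epsilon_N''+\big(2\TV(x^*)+\sqrt2c\big)\epsilon_N'\qquad\text{for large }N .
\]
As $\eta$ is arbitrarily small, $\epsilon_N\to0$. For a cartoon, $\bm\nu^*$ extends from $\Gamma$ to a smooth field $\bm a$ with $|\bm a|\le1$. Then we can take $\eta=0$, we have $\epsilon_N''=0$, and Lemma \ref{lem:band} gives $\epsilon_N'=O(N^{-q})$. This proves \eqref{growth}.

For a competitive pair, \eqref{basic} and \eqref{growth} give
\[
c|w-w^*|\le\mu\|e\|_2^2+\epsilon_N+C\sqrt N\|r\|_2-\frac\mu4\|r\|_2^2 .
\]
Maximizing over $\|r\|_2$ gives \eqref{rate}. In the limit \eqref{regime}, $\TV(x)$ is bounded and $r\to0$. Also $H_w(k/N)\to1$ for each $k$, uniformly in $w\in\W$. So every Fourier coefficient of $x$ converges to that of $x^*$, and compactness in $BV$ gives $x\to x^*$ in $L^1$. \hfill$\square$

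\subsection{Optimality}
If $\|e\|_2\le\varepsilon$, the choice $\mu=\sqrt N/\varepsilon$ in \eqref{rate} gives
\begin{equation}\label{oracle}
|w-w^*|\le C\big(\sqrt N\,\varepsilon+\epsilon_N\big).
\end{equation}
From now on, $C$ may change from line to line. The first term in \eqref{oracle} cannot be improved.

\begin{proposition}\label{prop:opt}
Let the PSFs be given by \eqref{psf}, and let $x^*$ be bounded. There is $c'>0$ such that, for all $N$ and all $0<\varepsilon\le N^{-1/2}$, every estimator of the weights has error at least $c'\sqrt N\varepsilon$ for some $w^*\in\W$ and some $\|e\|_2\le\varepsilon$. This holds even if the estimator is given $x^*$.
\end{proposition}

\begin{proof}
Translating $x^*$ by $1/(2N)$ along the $a$th axis changes it by a function of squared $L^2$ norm at most $\|x^*\|_\infty\TV(x^*)/N$. Since $|e^{i\pi k_a/N}-1|\ge2|k_a|/N$ for $|k_a|\le N$, Parseval's identity gives
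\begin{equation}\label{energy}
\sum_{|k|<N}|k|^2|\hat x^*(k)|^2\le CN .
\end{equation}
By \eqref{otf}, $|H_v(\xi)|\le C|\xi|$ for $v\in\V$, and $H_v(\xi)=0$ for $|\xi|\ge1$. Hence $\|A(v)x^*\|_2\le CN^{-1/2}$. For small $c'$, there are therefore two points of $\W$ at distance $2c'\sqrt N\varepsilon$ whose exact data differ by at most $\varepsilon$. One observation is compatible with both.
\end{proof}

Estimate \eqref{energy} also controls an error in the optical model. An unmodeled aberration with Lipschitz constant $L$ changes $H_{w^*}(\xi)$ by at most $L|\xi|$, so it acts as noise of size $CLN^{-1/2}$. It therefore adds $O(L)$ to the right side of \eqref{oracle}.

\subsection{Discrete model}
The model of \cite{CHNXY} is posed on an $n\times n$ grid. Let $n\ge4N$, and let $A(w)$ act on periodic arrays by multiplying the discrete Fourier coefficient of index $k\in(-n/2,n/2]^2$ by $H_w(k/N)$. The data are the samples $d_i=(A(w^*)x^*)(i/n)+e_i$. Let $\|\cdot\|_n$ be the root mean square norm, and let $D_i\bm x\in\R^2$ be the forward difference at pixel $i$. Put
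\[
\Phi_n(\bm x,w)=\frac\mu2\|A(w)\bm x-\bm d\|_n^2+\TV_n(\bm x),\qquad\TV_n(\bm x)=\frac1n\sum_i|D_i\bm x| .
\]
Then $n\Phi_n$ is the objective of \cite{CHNXY} with fidelity parameter $\mu/n$.

\begin{theorem}\label{thm:disc}
Under the assumptions of Theorem \ref{thm:main}, let $x^*$ be bounded. Every global minimizer of $\Phi_n$ over $\bm x\ge0$ and $w\in\W$ satisfies
\[
|w-w^*|\le C\Big(\frac N\mu+E+\epsilon_N\Big),\qquad E=\mu\|\bm e\|_n^2+\frac{\mu N}{n^2}+\sqrt{\frac Nn}.
\]
In particular, for fixed $\mu/n$, we have $w\to w^*$ when $N\to\infty$, $n/N\to\infty$ and $n\|\bm e\|_n^2\to0$.
\end{theorem}

\begin{proof}
We may assume $E\le1$. Put $M=\sqrt{Nn}$. Fix an even Schwartz probability density $\omega$ on $\R^2$ with $\hat\omega$ supported in the unit disc. Let $\omega_M$ be the periodization of $M^2\omega(M\,\cdot)$, and put $\omega^\sharp(y)=\sup_{|y'-y|\le2/n}\omega_M(y')$. By the mean value theorem and the decay of $\nabla\omega$, both $\int\omega^\sharp$ and $n^{-2}\sum_i\omega^\sharp(i/n-y)$ are at most $1+CM/n$. Moreover,
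\begin{equation}\label{moll}
|1-\hat\omega(k/M)|\le C|k|^2/M^2\le C|k|/n\qquad(|k|<N).
\end{equation}

First consider the feasible array $x_i^\circ=(\omega_M*x^*)(i/n)$. Each component of $nD_i\bm x^\circ$ is an average of the corresponding component of $\omega_M*Dx^*$ over a segment of length $1/n$ starting at $i/n$. Hence $n|D_i\bm x^\circ|\le\int\omega^\sharp(i/n-y)\,d|Dx^*|(y)$, and so $\TV_n(\bm x^\circ)\le(1+CM/n)\TV(x^*)$.

Since $M+N\le n$, sampling causes no aliasing at frequencies $|k|<N$. By \eqref{energy} and \eqref{moll}, $A(w^*)\bm x^\circ$ differs from the exact data by at most $C\sqrt N/n$. Now let $(\bm x,w)$ be a minimizer, and let $\bm r$ be the difference between $A(w)\bm x$ and the exact data. Comparison with $(\bm x^\circ,w^*)$ gives, as in \eqref{basic},
\begin{equation}\label{dbasic}
\frac\mu4\|\bm r\|_n^2+\TV_n(\bm x)\le\TV(x^*)+CE .
\end{equation}

Next let $\bar x$ equal $x_i$ on the pixel centered at $i/n$, and put $\tilde x=\omega_M*\bar x$. The two components of $D_i\bm x$ are the jumps of $\bar x$ across two sides of that pixel. Hence $|\nabla\tilde x(y)|\le\frac1n\sum_i|D_i\bm x|\,\omega^\sharp(y-i/n)$. By \eqref{dbasic}, $\TV_n(\bm x)$ is bounded, so
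\[
\TV(\tilde x)\le(1+CM/n)\TV_n(\bm x)\le\TV_n(\bm x)+CE .
\]
For $|k|<N$, the $k$th Fourier coefficient of $\tilde x$ is that of $\bm x$ multiplied by
\[
b(k)=\hat\omega(k/M)\prod_{a=1}^2\frac{\sin(\pi k_a/n)}{\pi k_a/n}.
\]
We have $|b(k)|\le1$ and $|1-b(k)|\le C|k|/n$. By \eqref{energy}, it follows that
\[
\|A(w)\tilde x-A(w^*)x^*\|_2\le\|\bm r\|_n+C\sqrt N/n .
\]
Applying \eqref{growth} to $\tilde x$ and using \eqref{dbasic}, we get
\[
c|w-w^*|\le CE+\epsilon_N+C\sqrt N\|\bm r\|_n-\frac\mu4\|\bm r\|_n^2 .
\]
Maximizing over $\|\bm r\|_n$ completes the proof.
\end{proof}

\section{Examples}
The following examples show that Theorem \ref{thm:main} depends on the diffraction model, on the shape of the pupil and on the edges. We write $w^\circ=(1,0,\dots,0)$.

\begin{example}\label{ex:synth}
\rm
Suppose that $h_j=h_1*m_j$ with probability measures $m_j$. Given a feasible pair $(x,w)$, put $x'(y)=\sum_jw_j\int x(y-s/N)\,dm_j(s)$. Then $x'\ge0$, $A(w^\circ)x'=A(w)x$ and $\TV(x')\le\TV(x)$. So for all data, some global minimizer has weights $w^\circ$. This is the argument of \cite{PF}, and it also applies to discrete convolutions on the grid.

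The test problems of \cite{CHNXY} take $h_1$ to be a Gaussian, and obtain the other PSFs by combining it with disc kernels. If this combination is a convolution, as we understand it to be, those tests are of the present type. They then lack a property that the physical PSFs have.
\end{example}

\begin{example}
\rm
Replace $P$ in \eqref{psf} by the square $[-\frac12,\frac12]^2$, and take $\varphi=0$ and $z_1=0$. The PSF with defocus $z$ is $\ell_z(s_1)\ell_z(s_2)$, where $\ell_z\ge0$, $\hat\ell_z$ vanishes outside $[-1,1]$, and
\[
\hat\ell_z(t)=(1-|t|)\,S_z(|t|),\qquad S_z(t)=\frac{\sin(zt(1-t))}{zt(1-t)}.
\]
The last quotient is read as $1$ when its denominator vanishes. Since $S_z(t)=S_z(1-t)$, for $0\le t\le1$ we have
\[
\sum_{k\in\mathbb Z}\hat\ell_z(t+k)=(1-t)S_z(t)+tS_z(1-t)=S_z(t).
\]
This continuous periodic function has the nonnegative Fourier coefficients $\ell_z(k)$, so its Fourier series converges absolutely. Thus $m_z=\sum_k\ell_z(k)\delta_k$ is a probability measure with $\hat m_z(t)=S_z(|t|)$ on $[-1,1]$, and
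\[
\ell_z(y)=\sum_{k\in\mathbb Z}\ell_z(k)\,\ell_0(y-k).
\]
Every defocused PSF is therefore a mixture of translates of the in-focus PSF, and Example \ref{ex:synth} applies. For a square pupil, some global minimizer of \eqref{model} has weights $w^\circ$, for every $d$, $\mu$ and $N$.
\end{example}

\begin{example}
\rm
Return to the circular pupil, with $\varphi=0$, $z_1=0$ and $N\ge2$. By \eqref{otf}, $|H_w|\le H_{w^\circ}$ for all $w\in\W$. This inequality is the source of the degeneracy for quadratic regularizers \cite{BM}. It also defeats TV on the image $x^*=1+\cos2\pi y_1$, which has no edge. Indeed, put $\lambda=H_{w^*}(1/N,0)/H_{w^\circ}(1/N,0)\in[-1,1]$. The pair $(1+\lambda\cos2\pi y_1,\ w^\circ)$ reproduces the exact data and is competitive, whatever $w^*$ is.
\end{example}

\section{Conclusion}
We have shown that the TV myopic deconvolution model identifies the defocus weights of a circular pupil from the edges of a single image. It needs no kernel penalty and no marginalization, and its dependence on the noise has the optimal worst-case order. The reason is that the overlap of two copies of the pupil has different moments at zero frequency and at the cutoff. For a square pupil these moments agree, and the model is degenerate.

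The results have two limitations. First, they are asymptotic and the constants are not explicit. The effect comes from gaps such as $\alpha_2-\beta_2=3/140$, so we expect it to require large images and low noise, and we make no claim at the sizes and noise levels of \cite{CHNXY}. Second, they apply to every pair whose objective value is at most that of the true pair, but we do not prove that ADMM-LAP or any other local method reaches such a pair. Computing the best constant in \eqref{growth}, and finding pupils that make it large, are natural next steps.

\end{document}
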